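# The Exact Smoothness Condition for the Generalized Hybrid Steepest-Descent Method in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Wong, and Yao (2011) studied a hybrid steepest-descent method for pointwise convergent sequences of nearly nonexpansive mappings in reflexive Banach spaces with a uniformly Gâteaux differentiable norm. We determine how much smoothness the method needs. We assume that the limit mapping has the same nonempty fixed point set as the sequence and has a fixed point in every nonempty invariant bounded closed convex set. Under the control conditions of Sahu, Wong, and Yao, the method converges strongly for all such data in a reflexive space if and only if the space is *centrally smooth*. This property is strictly weaker than uniform Gâteaux differentiability and strictly stronger than smoothness. If the two rate conditions on the mappings are replaced by quasi-nonexpansiveness, the method converges for all such data in a Banach space, reflexive or not, if and only if the norm is uniformly Gâteaux differentiable. In both results the steering operator need only be uniformly continuous and strongly accretive, with the usual range condition.

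## 1. Introduction

Let $T$ be a nonexpansive mapping of a real Hilbert space with fixed point set $F[T]\ne\emptyset$, and let $\mathcal F$ be Lipschitzian and strongly monotone. Yamada's hybrid steepest-descent method [1],
$$x_{n+1}=T[x_n-\alpha_n\mathcal Fx_n],\tag{1.1}$$
solves the variational inequality for $\mathcal F$ over $F[T]$ without projecting onto $F[T]$. For $\mathcal Fx=x-u$, it is a form of the iteration of Halpern [2] and Wittmann [3]. In a smooth Banach space $X$ with normalized duality mapping $J$, the corresponding problem reads as follows.

*Problem 1.1.* Let $C\subseteq X$ be closed and convex, $T:C\to C$ nonexpansive, and $\mathcal F:C\to X$ strongly accretive. The problem $\mathrm{VIP}(\mathcal F,C)$ over $F[T]$ asks for $x^*\in F[T]$ such that
$$\langle\mathcal Fx^*,J(p-x^*)\rangle\ge0\quad\forall p\in F[T].\tag{1.2}$$

The Banach space theory rests on Reich's theorem on the convergence of resolvents [4]. Shioji and Takahashi [5] deduced from it the convergence of Halpern's iteration when the norm is uniformly Gâteaux differentiable. Aoyama et al. [6] treated sequences of mappings, and Ceng et al. [7] treated steepest-descent schemes. Sahu, Wong, and Yao [8] then considered
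$$x_{n+1}=T_n[x_n-\alpha_n\mathcal Fx_n],\tag{1.3}$$
where $\alpha_n\in(0,1]$ and the mappings $T_n:C\to C$ are *nearly nonexpansive*:
$$\|T_nx-T_ny\|\le\|x-y\|+a_n\quad\forall x,y\in C,\qquad 0\le a_n\to0.\tag{1.4}$$
Write $\mathfrak D_B(S,T)=\sup_{x\in B}\|Sx-Tx\|$. Their control conditions are:

- **(C1)** $\alpha_n\to0$, $\sum\alpha_n=\infty$, and either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$;
- **(C2)** for every bounded $B\subseteq C$, the sequence $\mathfrak D_B(T_n,T_{n+1})$ is summable or is $o(\alpha_{n+1})$;
- **(C3)** $a_n=o(\alpha_n)$.

**Theorem 1.2** ([8, Theorem 4.2]). *Suppose that $X$ is reflexive, its norm is uniformly Gâteaux differentiable, and all nonempty bounded closed convex subsets of $C$ have the fixed point property for nonexpansive mappings. Suppose that $T_n\to T$ pointwise and $F[T]=\bigcap_nF[T_n]\neq\emptyset$. Let $\mathcal F$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, with $\lambda+\delta>1$ and $(I-\tau\mathcal F)(C)\subseteq C$ for $0<\tau<1$. Under (C1)–(C3), the sequence (1.3) converges strongly to the solution of (1.2).*

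The equality $F[T]=\bigcap_nF[T_n]$ is used tacitly in [8]. It cannot be omitted (Example 6.3).

Sahu et al. [9] continued this study in Hilbert spaces. For averaged mappings and for resolvents, Suzuki [10] and Aoyama and Toyoda [11] removed variation conditions on the parameters while retaining uniform Gâteaux differentiability. The usual substitutes for that assumption are weak sequential continuity of a duality mapping [12, 13] and compactness of the domain [14]. A recent preprint [15] announces that every reflexive space has the fixed point property. This would leave smoothness as the only restriction on a reflexive space in Theorem 1.2.

*Question 1.3.* In exactly which reflexive spaces is the conclusion of Theorem 1.2 valid, and what does uniform Gâteaux differentiability contribute?

Our main result is that these spaces are exactly the centrally smooth ones of Definition 2.1 (Theorems 4.3 and 4.5). They include spaces with neither a uniformly Gâteaux differentiable norm nor a weakly sequentially continuous duality mapping. We also show that uniform Gâteaux differentiability is equivalent, among all Banach spaces, to a stronger convergence theorem in which quasi-nonexpansiveness replaces (C2) and (C3) (Theorems 4.4 and 4.5).

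Section 2 introduces central smoothness and collects the tools. Section 3 solves Problem 1.1 in both settings. Section 4 contains the convergence theorems and their converses. Section 5 treats countable families and accretive operators, and Section 6 gives examples.

## 2. Preliminaries and Notations

Throughout, $X$ is a real Banach space with unit sphere $S_X$, and $C$ is a nonempty closed convex subset of $X$. We write $t_+=\max\{t,0\}$.

### 2.1. Derivatives of the Norm

If $X$ is smooth, then $J$ is single-valued and norm-to-weak\* continuous, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$
The norm is *uniformly Gâteaux differentiable* if, for each $h\in X$, the quotient $(\|x+sh\|-1)/s$ converges as $s\to0$, uniformly in $x\in S_X$. For a smooth space this is equivalent to uniform continuity of each function $x\mapsto\langle h,Jx\rangle$ on $S_X$, or on bounded sets.

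*Definition 2.1.* We call $X$ *centrally smooth* if it is smooth and has the following property. Whenever $u_n\in S_X$ and $f_n\in S_{X^*}$ satisfy
$$f_n(u_n)\to1,\qquad f_n\xrightarrow{w^*}f,\qquad Ju_n\xrightarrow{w^*}g,\qquad f(u_n)\le0\ \ \forall n,\tag{2.2}$$
the functional $g$ is a nonnegative multiple of $f$.

Recall that *Opial's condition* requires $\liminf\|x_n-x\|<\liminf\|x_n-y\|$ whenever $x_n\rightharpoonup x\ne y$.

*Proposition 2.2.* The space $X$ is centrally smooth in each of the following cases.

(a) The norm is uniformly Gâteaux differentiable.

(b) $X$ is reflexive and smooth, satisfies Opial's condition, and $Ju_n\rightharpoonup0$ for every weakly null sequence $\{u_n\}$ in $S_X$.

*Proof.* Assume (2.2).

(a) For $h\in X$ we have
$$f_n(u_n)+sf_n(h)\le\|u_n+sh\|=1+s\langle h,Ju_n\rangle+o(s),$$
uniformly in $n$. Let $n\to\infty$ and then $s\downarrow0$. This gives $f(h)\le g(h)$ for all $h$, so $g=f$.

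(b) We may assume that $u_n\rightharpoonup u$. Then $\liminf\|u_n-u\|\ge\lim f_n(u_n-u)=1-f(u)\ge1$. Opial's condition forces $u=0$, so $g=0$. □

Let $\{x_n\}$ be bounded and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. We call
$$\varphi(z)=\lim_{\mathcal U}\|x_n-z\|^2$$
the *type* of $\{x_n\}$ along $\mathcal U$. It is convex, continuous, and coercive. Its minimizers are asymptotic centers, which explains our terminology. For uniformly Gâteaux differentiable norms and Banach limits, the next inequality can be found in Ha and Jung [16].

*Proposition 2.3.* Let $X$ be reflexive and centrally smooth. Let $\{x_n\}$ be a bounded sequence in $C$, and let $c$ minimize its type $\varphi$ over $C$. Then
$$\lim_{\mathcal U}\langle z-c,J(x_n-c)\rangle\le0\quad\forall z\in C.$$

*Proof.* This is clear if $\varphi(c)=0$. Otherwise translate and rescale so that $c=0$ and $\varphi(0)=1$. Fix $z\in C$, and put
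$$\ell=\lim_{\mathcal U}\langle z,Jx_n\rangle,\qquad C_j=\operatorname{co}\{0,z,x_1,\dots,x_j\}.$$
The functions $\|x_n-\cdot\|$ are $1$-Lipschitz, so they converge along $\mathcal U$ uniformly on the compact set $C_j\subseteq C$. Hence $\lim_{\mathcal U}\operatorname{dist}(x_n,C_j)=1$ for each $j$. We can therefore choose $u_j$ among the $x_n$ so that
$$\|u_j\|\to1,\qquad 0<d_j:=\operatorname{dist}(u_j,C_j)\to1,\qquad\langle z,Ju_j\rangle\to\ell.$$
By separation, there is $f_j\in S_{X^*}$ with $f_j(u_j-y)\ge d_j$ for all $y\in C_j$. Thus $f_j(u_j)\to1$, and $f_j\le\|u_j\|-d_j$ on $C_j$.

By reflexivity, $f_j\rightharpoonup f$ and $Ju_j\rightharpoonup g$ along a subsequence. The functional $f$ is nonpositive on every $C_j$, hence at $z$ and at every $u_j$. Definition 2.1, applied to $u_j/\|u_j\|$, shows that $g$ is a nonnegative multiple of $f$. Therefore $\ell=g(z)\le0$. □

### 2.2. Accretive and Nonexpansive Mappings

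We call $\mathcal F:C\to X$ *admissible* if it is uniformly continuous, satisfies $(I-\mathcal F)(C)\subseteq C$, and is $\delta$-strongly accretive for some $\delta>0$. The last condition means that for all $x,y\in C$ there is $j\in J(x-y)$ with $\langle\mathcal Fx-\mathcal Fy,j\rangle\ge\delta\|x-y\|^2$.

By convexity, $(I-\tau\mathcal F)(C)\subseteq C$ for $0\le\tau\le1$. Subdividing segments gives a constant $L$ such that
$$\|\mathcal Fx-\mathcal Fy\|\le1+L\|x-y\|\quad\forall x,y\in C.\tag{2.3}$$
Strict pseudocontractions are Lipschitzian, so the operators of Theorem 1.2 are admissible. They include $\mathcal Fx=x-h$ for $h\in C$.

Following Bruck [17], we say that a nonexpansive $T:C\to C$ with $F[T]\neq\emptyset$ has property *(CFP)* if every nonempty bounded closed convex $T$-invariant subset of $C$ contains a fixed point.

This holds under the fixed point assumption of Theorem 1.2. It also holds if $X$ is reflexive and strictly convex, because the point of an invariant set nearest to a given fixed point is then fixed. The result announced in [15] makes (CFP) automatic in every reflexive space, but none of our proofs uses it.

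### 2.3. Auxiliary Facts

*Fact 2.4* (Deimling [18]). Let $X$ be smooth, and let $G:C\to C$ be continuous. If $\langle Gx-Gy,J(x-y)\rangle\le k\|x-y\|^2$ on $C$ for some $k<1$, then $G$ has exactly one fixed point.

*Fact 2.5* (Ekeland [19]). Let $\varphi\ge0$ be continuous on a closed set $D\subseteq X$, and let $p_0\in D$ and $\varepsilon>0$. There is $p\in D$ such that $\varphi(p)\le\varphi(p_0)$ and $\varphi(p')\ge\varphi(p)-\varepsilon\|p'-p\|$ for all $p'\in D$.

Given $\{\alpha_n\}$ satisfying (C1), call a nonnegative sequence $\{\nu_n\}$ *negligible* if it is bounded by the sum of a summable sequence and an $o(\alpha_n)$ sequence. Then $|\alpha_{n+1}-\alpha_n|$ is negligible, and hence so is every nonnegative $o(\alpha_{n+1})$ sequence. A negligible sequence satisfies
$$\sum_{l=i}^{j-1}\nu_l\to0\quad\text{when } i\to\infty\text{ and }\sum_{l=i}^{j-1}\alpha_l\text{ stays bounded}.\tag{2.4}$$
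The symbol $\nu_n$ may denote different negligible sequences in different formulas.

*Fact 2.6* (Xu [20, Lemma 2.5], applied to $(s_n-\eta)_+$). Let $s_n\ge0$, $\kappa>0$, and $\eta\ge0$. If
$$s_{n+1}\le(1-\kappa\alpha_n)s_n+\kappa\alpha_n\eta+\nu_n$$
for all large $n$, then $\limsup s_n\le\eta$.

## 3. Existence and Uniqueness of Solutions

*Proposition 3.1.* Let $X$ be smooth, $\mathcal F$ admissible, and $T:C\to C$ nonexpansive with $F[T]\ne\emptyset$. For each $t>0$ there is a unique $v_t\in C$ with
$$v_t=Tv_t-t\mathcal Fv_t.\tag{3.1}$$
For every $p\in F[T]$,
$$\langle\mathcal Fv_t,J(v_t-p)\rangle\le0,\qquad\delta\|v_t-p\|^2\le\langle-\mathcal Fp,J(v_t-p)\rangle.\tag{3.2}$$
In particular, $\{v_t\}$ is bounded and $\|v_t-Tv_t\|\to0$ as $t\to0$.

*Proof.* Apply Fact 2.4 to $(T+t(I-\mathcal F))/(1+t)$. The first inequality in (3.2) follows from $\langle v_t-Tv_t,J(v_t-p)\rangle\ge0$, and strong accretivity then gives the second. Hence $\|v_t-p\|\le\|\mathcal Fp\|/\delta$. The last assertion follows from (2.3) and (3.1). □

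**Theorem 3.2.** *Suppose that either*

*(i) $X$ is reflexive and centrally smooth, or*

*(ii) the norm of $X$ is uniformly Gâteaux differentiable.*

*Let $\mathcal F$ be admissible, and let $T:C\to C$ be nonexpansive with $F[T]\ne\emptyset$ and property (CFP). Then (1.2) has a unique solution $x^*$, and $v_t\to x^*$ strongly as $t\to0^+$.*

*Proof.* Uniqueness follows by adding the inequalities for two solutions and using strong accretivity.

Let $t_n\to0^+$, write $v_n=v_{t_n}$, and let $\varphi$ be the type of $\{v_n\}$ along a free ultrafilter $\mathcal U$. By Proposition 3.1, $\varphi\circ T\le\varphi$. We claim that $\varphi$ vanishes at some point of $F[T]$.

In case (i), the minimizers of $\varphi$ on $C$ form a nonempty bounded closed convex invariant set. It contains some $p\in F[T]$. Proposition 2.3 with $z=p-\mathcal Fp$, together with (3.2), gives $\varphi(p)=0$.

In case (ii), fix $p_0\in F[T]$. For $\varepsilon>0$, take $p\in F[T]$ as in Fact 2.5. For each $z\in C$, the set
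$$\{y\in C:\ \varphi(y)\le\varphi(z),\ \|y-p\|\le\|z-p\|\}$$
is nonempty, bounded, closed, convex, and invariant. It therefore contains a fixed point $p'$, and
$$\varphi(z)\ge\varphi(p')\ge\varphi(p)-\varepsilon\|z-p\|.$$
Take $z=p-s\mathcal Fp$ with $0<s\le1$. By (2.1),
$$2\lim_{\mathcal U}\langle-\mathcal Fp,J(v_n-p+s\mathcal Fp)\rangle\le\varepsilon\|\mathcal Fp\|.$$
Uniform Gâteaux differentiability allows us to let $s\to0$, and (3.2) gives $2\delta\varphi(p)\le\varepsilon\|\mathcal Fp\|$. Since $\varphi(p)\le\varphi(p_0)$, the norm $\|\mathcal Fp\|$ is bounded independently of $\varepsilon$. Thus $\inf_{F[T]}\varphi=0$. A minimizing sequence is Cauchy, because $\|p-p'\|\le\sqrt{\varphi(p)}+\sqrt{\varphi(p')}$. This proves the claim.

In both cases, a subsequence of $\{v_n\}$ converges strongly to a fixed point. Passing to the limit in the first inequality of (3.2) shows that this point solves (1.2). Since $\{t_n\}$ was arbitrary and the solution is unique, $v_t\to x^*$. □

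## 4. Convergence of the Generalized Hybrid Steepest-Descent Algorithm

*Algorithm 4.1.* The data are an admissible operator $\mathcal F$ and mappings $T_n:C\to C$ satisfying (1.4). We require that $T_n$ converge pointwise to a mapping $T$, necessarily nonexpansive, such that
$$F[T]=\bigcap_nF[T_n]\ne\emptyset\quad\text{and}\quad T\text{ has (CFP)}.$$
Given $x_1\in C$ and $\{\alpha_n\}\subset(0,1]$ satisfying (C1), set
$$y_n=x_n-\alpha_n\mathcal Fx_n,\qquad x_{n+1}=T_ny_n.\tag{4.1}$$

Besides (C2) and (C3), we consider the following condition.

- **(C3′)** For each $p\in F[T]$ there is a negligible sequence $\{b_n\}$ with $\|T_nx-p\|\le\|x-p\|+b_n$ for all $x\in C$ and all $n$.

Condition (C3) implies (C3′). If the $T_n$ are quasi-nonexpansive with respect to $F[T]$, then (C3′) holds with $b_n=0$, however slowly $a_n$ tends to zero.

*Proposition 4.2.* Let $X$ be smooth, and assume (C3′) in Algorithm 4.1. Then $\{x_n\}$ is bounded, $\|y_n-x_n\|\to0$, and $\xi_n:=\mathcal Fy_n-\mathcal Fx_n\to0$. For each $p\in F[T]$ there is a negligible $\{\nu_n\}$ such that
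$$\|x_{n+1}-p\|^2\le(1-2\delta\alpha_n)\|x_n-p\|^2+2\alpha_n\gamma_n(p)+\nu_n,\tag{4.2}$$
where $\gamma_n(p)=\langle-\mathcal Fp,J(y_n-p)\rangle$.

*Proof.* By (4.1),
$$y_n+\alpha_n\mathcal Fy_n=x_n+\alpha_n\xi_n.\tag{4.3}$$
Subtract $p+\alpha_n\mathcal Fp$ and apply $J(y_n-p)$. This gives
$$(1+\delta\alpha_n)\|y_n-p\|^2\le\big(\|x_n-p\|+\alpha_n\|\xi_n\|\big)\|y_n-p\|+\alpha_n\gamma_n(p).\tag{4.4}$$
By (2.3), for large $n$,
$$\|\xi_n\|\le1+L\alpha_n\big(\|\mathcal Fp\|+1+L\|x_n-p\|\big)\le2+\tfrac\delta2\|x_n-p\|.$$
Hence (4.4) and (C3′) give, for large $n$,
$$\|x_{n+1}-p\|\le\big(1-\tfrac\delta4\alpha_n\big)\|x_n-p\|+\alpha_n(2+\|\mathcal Fp\|)+b_n.$$
By Fact 2.6, $\{x_n\}$ is bounded. It follows that $\|y_n-x_n\|\to0$, and $\xi_n\to0$ by uniform continuity. Using $2ab\le a^2+b^2$ in (4.4), we obtain
$$\|y_n-p\|^2\le(1-2\delta\alpha_n)\|x_n-p\|^2+2\alpha_n\gamma_n(p)+o(\alpha_n).$$
Finally, $\|x_{n+1}-p\|^2\le\|y_n-p\|^2+O(b_n)$. □

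The proofs in [5, 8] compare the iterates with $v_t$ and interchange the limits in $n$ and $t$. That interchange uses uniform continuity of $J$, which is not available in our main theorem. Instead, we show that the squared asymptotic radius of the iterates obeys a differential inequality that forces it to vanish. The use of $\sum\alpha_n$ as a time variable is borrowed from stochastic approximation [21].

**Theorem 4.3.** *Let $X$ be reflexive and centrally smooth. If (C2) and (C3) hold in Algorithm 4.1, then $\{x_n\}$ converges strongly to the unique solution $x^*$ of $\mathrm{VIP}(\mathcal F,C)$ over $\bigcap_nF[T_n]$.*

*Proof.* The solution $x^*$ exists by Theorem 3.2. By Proposition 4.2, $\{x_n\}$ and $\{y_n\}$ are bounded and have the same types. Put $d=\sup_n\|x_n-x_1\|$.

*Step 1. $\|x_{n+1}-x_n\|\to0$.*

By (4.3),
$$
\begin{aligned}
y_{n+1}-y_n+\alpha_n(\mathcal Fy_{n+1}-\mathcal Fy_n)
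={}&x_{n+1}-x_n+\alpha_{n+1}\xi_{n+1}-\alpha_n\xi_n\\
&+(\alpha_n-\alpha_{n+1})\mathcal Fy_{n+1}.
\end{aligned}
$$
Strong accretivity gives $(1+\delta\alpha_n)\|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|+\nu_n$. With $B=\{y_n:n\in\mathbb N\}$, we get, for large $n$,
$$
\begin{aligned}
\|x_{n+2}-x_{n+1}\|&\le\|y_{n+1}-y_n\|+a_n+\mathfrak D_B(T_n,T_{n+1})\\
&\le\big(1-\tfrac\delta2\alpha_n\big)\|x_{n+1}-x_n\|+\nu_n.
\end{aligned}
$$
Now apply Fact 2.6.

*Step 2. Every type $\varphi$ of $\{x_n\}$ attains its minimum over $C$ at a point $c\in F[T]$, with $\varphi(c)\le d^2$ and $\|c-x_1\|\le2d$.*

For $z\in C$,
$$\|x_{n+1}-Tz\|\le\|y_n-z\|+a_n+\|T_nz-Tz\|.\tag{4.5}$$
Together with Step 1, this shows that $\varphi\circ T\le\varphi$. By reflexivity and (CFP), some minimizer $c$ is a fixed point. The bounds follow from $\varphi(c)\le\varphi(x_1)\le d^2$.

*Step 3. Passage to continuous time.*

Fix a free ultrafilter $\mathcal U$, and put $\sigma_n=\sum_{l<n}\alpha_l$. For $s\in\mathbb R$, let $N(n,s)$ be the least $j$ with $\sigma_j\ge\sigma_n+s$. Then $N(n,0)=n$. As $n\to\infty$, we have $N(n,s)\to\infty$ and $\sigma_{N(n,s)}-\sigma_n\to s$. Define
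$$\varphi_s(z)=\lim_{n\to\mathcal U}\|x_{N(n,s)}-z\|^2,\qquad\mu(s)=\min_C\varphi_s.$$
Each $\varphi_s$ is the type of $\{x_n\}$ along the image of $\mathcal U$ under $N(\cdot,s)$, which is a free ultrafilter. So Step 2 applies, and $0\le\mu\le d^2$.

For $p\in F[T]$, put
$$G_l(p)=2\gamma_l(p)-2\delta\|x_l-p\|^2,\qquad K_p=2\|\mathcal Fp\|\sup_l\|y_l-p\|.$$
Then $G_l(p)\le K_p$. Summing (4.2), we obtain
$$\|x_j-p\|^2\le\|x_i-p\|^2+\sum_{l=i}^{j-1}\alpha_lG_l(p)+\sum_{l=i}^{j-1}\nu_l\qquad(i\le j).\tag{4.6}$$
By (2.4), $\varphi_{s'}(p)\le\varphi_s(p)+K_p(s'-s)$ for $s<s'$.

Let $K<\infty$ be the supremum of $K_p$ over the fixed points $p$ with $\|p-x_1\|\le2d$. Taking for $p$ a minimizer of $\varphi_s$ given by Step 2, we find that $\mu(s')\le\mu(s)+K(s'-s)$. Thus $Ks-\mu(s)$ is nondecreasing. By Lebesgue's theorem on monotone functions, $\mu$ is differentiable almost everywhere and
$$\mu(b)-\mu(a)\le\int_a^b\mu'(s)\,ds\qquad(a<b).\tag{4.7}$$

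*Step 4. $\mu'(s)\le-2\delta\mu(s)$ wherever $\mu$ is differentiable.*

Fix such an $s$, and choose $c\in F[T]$ with $\varphi_s(c)=\mu(s)$. For $k,n\in\mathbb N$, let $l(k,n)$ maximize $G_l(c)$ over
$$N(n,s)\le l\le N(n,s+1/k).$$
By (4.6) and (2.4),
$$k\big(\mu(s+1/k)-\mu(s)\big)\le k\big(\varphi_{s+1/k}(c)-\varphi_s(c)\big)\le\lim_{n\to\mathcal U}G_{l(k,n)}(c).$$
Define an ultrafilter $\mathcal V$ by requiring, for bounded real sequences $\{t_l\}$, that
$$\lim_{\mathcal V}t_l=\lim_{k\to\mathcal U}\lim_{n\to\mathcal U}t_{l(k,n)}.$$
It is free, since $l(k,n)\ge N(n,s)\to\infty$. Let $\chi$ be the type of $\{x_n\}$ along $\mathcal V$. Then
$$\mu'(s)\le2\lim_{\mathcal V}\gamma_l(c)-2\delta\chi(c).\tag{4.8}$$

We claim that $c$ also minimizes $\chi$. Applying (4.6) between $N(n,s)$ and $l(k,n)$ gives
$$\lim_{n\to\mathcal U}\|x_{l(k,n)}-c\|^2\le\mu(s)+K_c/k.$$
Hence $\chi(c)\le\mu(s)$. For any $p\in F[T]$, applying (4.6) between $l(k,n)$ and $N(n,s+1/k)$ gives
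$$\mu(s+1/k)\le\varphi_{s+1/k}(p)\le\lim_{n\to\mathcal U}\|x_{l(k,n)}-p\|^2+K_p/k.$$
Since $\mu$ is continuous at $s$, it follows that $\mu(s)\le\chi(p)$. In view of Step 2,
$$\chi(c)=\mu(s)=\min_{F[T]}\chi=\min_C\chi.$$
Proposition 2.3, applied to $\{y_n\}$, $\mathcal V$, and $z=c-\mathcal Fc$, now gives $\lim_{\mathcal V}\gamma_l(c)\le0$. The assertion follows from (4.8).

*Step 5. $x_n\to x^*$.*

By (4.7) and Step 4, $\mu$ is nonincreasing. Moreover, for every $R>0$,
$$2\delta R\,\mu(0)\le2\delta\int_{-R}^0\mu(s)\,ds\le\mu(-R)-\mu(0)\le d^2.$$
Hence $\mu(0)=0$. By Step 2, $\{y_n\}$ converges in norm along $\mathcal U$ to some $c\in F[T]$. Smoothness and (1.2) give
$$\lim_{\mathcal U}\gamma_n(x^*)=\langle-\mathcal Fx^*,J(c-x^*)\rangle\le0.$$
Since $\mathcal U$ was arbitrary, $\limsup\gamma_n(x^*)\le0$. The conclusion follows from (4.2) and Fact 2.6. □

If uniform Gâteaux differentiability is retained, then reflexivity and (C2) can be dropped, and (C3) can be weakened. The proof uses a perturbed Lyapunov function, another device familiar from [21].

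**Theorem 4.4.** *Let $X$ be any Banach space with a uniformly Gâteaux differentiable norm. If (C3′) holds in Algorithm 4.1, then $\{x_n\}$ converges strongly to the unique solution $x^*$ of $\mathrm{VIP}(\mathcal F,C)$ over $\bigcap_nF[T_n]$.*

*Proof.* Let $\varepsilon>0$. By Theorem 3.2 and the uniform continuity of $\langle\mathcal Fx^*,J(\cdot)\rangle$ on bounded sets, we can fix $t>0$ such that $v=v_t$ satisfies
$$\langle-\mathcal Fv,J(y_n-v)\rangle\ge\gamma_n(x^*)-\varepsilon\quad\forall n.$$
Put $V_n=\|y_{n-1}-v\|^2$ for $n\ge2$. Inequality (4.5) uses only (1.4). Together with $\|y_n-x_n\|\to0$, it gives $\|y_n-Tv\|^2\le V_n+o(1)$. Since $y_n-v=(y_n-Tv)+t\mathcal Fv$, inequality (2.1) yields
$$V_{n+1}\le V_n-2t\big(\gamma_n(x^*)-\varepsilon\big)+o(1).$$
Set $s_n=\|x_n-x^*\|^2+\alpha_nV_n/t$. Substituting the last inequality in (4.2), we obtain
$$s_{n+1}\le(1-2\delta\alpha_n)s_n+2\varepsilon\alpha_n+\frac{2\delta\alpha_n^2V_n+|\alpha_{n+1}-\alpha_n|V_{n+1}}t+\nu_n.$$
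The fraction is negligible. By Fact 2.6, $\limsup\|x_n-x^*\|^2\le\varepsilon/\delta$. □

We now show that the hypotheses on the norm, and property (CFP), cannot be weakened.

**Theorem 4.5.** *Let $X$ be a Banach space, and let $\{\alpha_n\}\subset(0,1]$ be any sequence satisfying (C1). In each case below, the divergent iteration has $\mathcal Fx=x-h$ for some $h\in C$.*

*(a) If $X$ is not centrally smooth, then Algorithm 4.1 diverges for some $C$ and some nonexpansive mappings $T_n$ satisfying (C2) and (C3).*

*(b) If the norm is not uniformly Gâteaux differentiable, then Algorithm 4.1 diverges for some data satisfying (C3′) with $b_n=0$.*

*(c) If a nonexpansive $T:C\to C$ with $F[T]\ne\emptyset$ fails (CFP), then (1.1) diverges for some $h$ and $x_1$.*

*Proof.* (a) We first construct a closed convex set $C$, a point $h\in C$, a nonexpansive retraction $T:C\to C$, and nonexpansive mappings $S_k:C\to C$ with the following properties.

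1. $S_k\to T$ pointwise, $\mathfrak D_C(S_k,T)\le1$, and $F[T]\subseteq F[S_k]$.
2. From any initial point and initial index, the iteration $x_{n+1}=R[(1-\alpha_n)x_n+\alpha_nh]$ satisfies $\|x_n\|\to0$ if $R=T$, and $\|x_n\|\to1$ if $R=S_k$.

*Case 1: $X$ is not smooth.* There are $u\in S_X$ and distinct $f,g\in S_{X^*}$ with $f(u)=g(u)=1$. These functionals are linearly independent, so some $h$ satisfies $f(h)=0$ and $g(h)=1$. Take $C=X$ and
$$Tx=f(x)u,\qquad S_kx=\max\big\{f(x)-\tfrac1k,\ \min\{g(x),f(x)+\tfrac1k\}\big\}\,u.$$
These mappings are nonexpansive and have property 1. After one step, the iterates have the form $r_nu$. For $R=T$ we get $r_{n+1}=(1-\alpha_n)r_n$. For $R=S_k$ we get $r_{n+1}=(1-\alpha_n)r_n+\alpha_n$ once $\alpha_n\le1/k$. This proves property 2.

*Case 2: $X$ is smooth.* There are sequences as in (2.2) for which $g$ is not a nonnegative multiple of $f$. Hence some $h$ satisfies $f(h)\le0$ and $g(h)=2$. Discarding finitely many terms, we may assume that $\langle h,Ju_k\rangle\ge1$ for all $k$. Take
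$$C=\{x:f(x)\le0\},\qquad T=0,\qquad\varepsilon_k=1-f_k(u_k)+1/k,$$
and define
$$S_kx=\big(\min\{1,\ \langle x,Ju_k\rangle,\ f_k(x)+\varepsilon_k\}\big)_+\,u_k.$$
Each $S_k$ is nonexpansive, fixes $0$, and maps $C$ into $C$ because $f(u_k)\le0$. For $x\in C$ we have $\|S_kx\|\le(f_k(x)+\varepsilon_k)_+\to0$. Thus property 1 holds.

Property 2 is trivial for $R=T$. For $R=S_k$, after one step $x_n=r_nu_k$ with $0\le r_n\le1$. The point $y_n=(1-\alpha_n)x_n+\alpha_nh$ satisfies
$$\langle y_n,Ju_k\rangle\ge(1-\alpha_n)r_n+\alpha_n,\qquad f_k(y_n)+\varepsilon_k\ge(1-\alpha_n)r_n-\alpha_n\|h\|+1/k.$$
Hence $1\ge r_{n+1}\ge(1-\alpha_n)r_n+\alpha_n$ for large $n$, and $r_n\to1$.

*Construction of $\{T_n\}$.* In either case, fix $x_1\in C$ and divide $\mathbb N$ into successive finite stages. In stage $k$, put
$$T_n=(1-\tau_n)T+\tau_nS_k,\qquad \tau_n\in[0,1],\qquad|\tau_{n+1}-\tau_n|\le\alpha_{n+1}/k.$$
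Raise $\tau_n$ from $0$ to $1$, and keep it there until $\|x_n\|>2/3$. Then lower it to $0$, and keep it there until $\|x_n\|<1/3$. Each stage can be completed in finitely many steps, by property 2 and $\sum\alpha_n=\infty$.

In stage $k$ we have $\mathfrak D_C(T_n,T_{n+1})\le\alpha_{n+1}/k$, so (C2) holds. Condition (C3) holds with $a_n=0$. By property 1, $T_n\to T$ pointwise and $\bigcap_nF[T_n]=F[T]$. Being a retraction, $T$ has (CFP). By construction, $\{x_n\}$ diverges.

(b) There are $h\in S_X$ and $\kappa>0$ such that, for arbitrarily small $s>0$, some $u\in S_X$ satisfies
$$\|u+sh\|+\|u-sh\|\ge2+\kappa s.$$
If $f,g\in S_{X^*}$ norm $u+sh$ and $u-sh$ respectively, then $f(u),g(u)\ge1-2s$ and $f(h)-g(h)\ge\kappa$.

Set $m_1=1$. Given $m_k$, let $n_k>m_k$ be least such that $n_k-m_k$ is even and
$$A_k:=\sum_{m_k\le n<n_k}\alpha_n\ge1.$$
Then $A_k\le3$. Put $m_{k+1}=n_k+k$. Choose $u_k\in S_X$ and $f_k,g_k\in S_{X^*}$ with
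$$f_k(u_k),\,g_k(u_k)\ge1-\frac1{kn_k},\qquad f_k(h)-g_k(h)\ge\kappa.$$
Let $C$ be the closed unit ball, $x_1=0$, and $r_1=0$. For $m_k\le n<m_{k+1}$, define
$$y_n=(1-\alpha_n)x_n+\alpha_nh,\qquad r_{n+1}=(\|y_n\|-\theta_n)_+,\qquad x_{n+1}=(-1)^{n+1}r_{n+1}u_k,$$
where $\theta_n=0$ if $n<n_k$, and $\theta_n=\alpha_n+1/k$ otherwise.

All these points lie in $C$. In each of the last $k$ steps, $r_{n+1}\le(r_n-1/k)_+$, so $x_{m_{k+1}}=0$. Consequently $x_n=(-1)^nr_nu_k$ for $m_k\le n\le m_{k+1}$, and
$$\|x_{n+1}+y_n\|\le|r_{n+1}-r_n|+\|y_n-x_n\|\le\theta_n+4\alpha_n=:a_n\to0.$$
Define $T_ny_n=x_{n+1}$, and $T_nx=-x$ for $x\ne y_n$. These mappings satisfy (1.4) and $\|T_nx\|\le\|x\|$, and they converge uniformly to $T=-I$. Also, $F[T]=\bigcap_nF[T_n]=\{0\}$ and $T$ has (CFP). Thus $\{x_n\}$ is generated by Algorithm 4.1, and (C3′) holds with $b_n=0$.

For $m_k\le n<n_k$, use $r_{n+1}\ge f_k(y_n)$ when $n$ is even and $r_{n+1}\ge-g_k(y_n)$ when $n$ is odd. Let $E_k$ and $O_k$ be the sums of $\alpha_n$ over these even and odd indices. Summation gives
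$$r_{n_k}\ge-3\max_{m_k\le n<n_k}r_n-\frac1k+E_kf_k(h)-O_kg_k(h).$$
Here $E_k+O_k\ge1$. Pairing consecutive indices and applying (2.4) to $|\alpha_{n+1}-\alpha_n|$ shows that $E_k-O_k\to0$. Therefore $\limsup r_n\ge\kappa/8$. Since $x_{m_k}=0$ for all $k$, the sequence diverges.

(c) Take $x_1=h$ in a nonempty bounded closed convex invariant set without fixed points. The iterates remain in that set, and a strong limit would be a fixed point. □

**Corollary 4.6.** *Fix any step sequence satisfying (C1).*

*(a) A reflexive Banach space is centrally smooth if and only if Algorithm 4.1 converges strongly in it for all data satisfying (C2) and (C3).*

*(b) A Banach space has a uniformly Gâteaux differentiable norm if and only if Algorithm 4.1 converges strongly in it for all data satisfying (C3′). The same is true if (C3′) is required with $b_n=0$.*

## 5. Applications

In this section, $\mathcal F$ is admissible and $\{\alpha_n\}$ satisfies (C1). The two results extend [8, Theorems 5.2 and 5.4].

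### 5.1. Applications to Countable Families of Nonexpansive Mappings

**Theorem 5.1.** *Let $X$ be reflexive, strictly convex, and centrally smooth. Let $S_k:C\to C$ be nonexpansive mappings with $D=\bigcap_kF[S_k]\ne\emptyset$. Let $\beta_n=(\beta_{n,k})_k$ be probability vectors that converge in $\ell_1$ to a vector with positive entries. If $\sum_n\|\beta_{n+1}-\beta_n\|_1<\infty$, then*
$$x_{n+1}=\sum_k\beta_{n,k}S_k[x_n-\alpha_n\mathcal Fx_n]$$
*converges strongly to the solution of $\mathrm{VIP}(\mathcal F,C)$ over $D$. The summability assumption can be omitted if the norm is uniformly Gâteaux differentiable.*

*Proof.* Put $T_n=\sum_k\beta_{n,k}S_k$ and $T=\sum_k(\lim_n\beta_{n,k})S_k$. The $S_k$ are uniformly bounded on each bounded set $B$. Hence $T_n\to T$ pointwise and $\mathfrak D_B(T_n,T_{n+1})=O(\|\beta_{n+1}-\beta_n\|_1)$.

Bruck [17] showed that, in a strictly convex space, a convex combination with positive weights of nonexpansive mappings having a common fixed point fixes only their common fixed points. Thus $F[T]=D=\bigcap_nF[T_n]$. Property (CFP) holds by Section 2.2. Apply Theorem 4.3 or Theorem 4.4. □

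### 5.2. Applications to Zeros of Accretive Operators

**Theorem 5.2.** *Let $A\subset X\times X$ be accretive, with $A^{-1}0\ne\emptyset$ and $\overline{D(A)}\subseteq C\subseteq\bigcap_{t>0}R(I+tA)$. Write $J_t^A=(I+tA)^{-1}$. Let $0<r_n\to r\in(0,\infty)$, and suppose that $J_r^A$ has (CFP) on $C$. Assume that either*

*(i) $X$ is reflexive and centrally smooth, and $\sum|r_{n+1}-r_n|<\infty$, or*

*(ii) the norm of $X$ is uniformly Gâteaux differentiable.*

*Then $x_{n+1}=J^A_{r_n}[x_n-\alpha_n\mathcal Fx_n]$ converges strongly to the solution of $\mathrm{VIP}(\mathcal F,C)$ over $A^{-1}0$.*

*Proof.* The resolvents are nonexpansive, have fixed point set $A^{-1}0$, and satisfy
$$\|J_s^Ax-J_t^Ax\|\le\frac{|s-t|}{s}\,\|x-J_s^Ax\|;$$
see [22]. Hence $J_{r_n}^A\to J_r^A$ pointwise, and (C2) holds in case (i). Apply Theorem 4.3 or Theorem 4.4. □

## 6. Examples

*Example 6.1.* Central smoothness lies strictly between smoothness and uniform Gâteaux differentiability, even among uniformly convex renormings of Hilbert space.

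Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. For $\theta\in\{1,11/10\}$, define
$$\rho(x)=\|x\|_2^2+\sum_{k\ge1}\sum_{\pm}\Big(\big|x(k)\pm\tfrac12x(0)\big|-\theta\Big)_+^{1+1/k}.$$
The set $\{\rho\le1\}$ is closed, convex, and invariant under changes of signs of the coordinates. It lies between the Euclidean balls of radii $2/\sqrt5$ and $1$. Let $X_\theta$ be the space with this unit ball.

*Smoothness.* On $\{\|x\|_2<2\}$ the sum is locally finite, so $\rho$ is continuously differentiable there. Hence $X_\theta$ is smooth, and on its unit sphere $\{\rho=1\}$,
$$Jx=\frac{\nabla\rho(x)}{\langle x,\nabla\rho(x)\rangle}.\tag{6.1}$$

*Uniform convexity.* If $\|x\|_2\le3/2$, only indices with $|x(k)|>1/4$ contribute to the sum, and there are at most $36$ of them. Thus the convex function $\rho$ is bounded on that ball, and therefore Lipschitzian on $\{\rho\le1\}$. For $x,y$ in the latter set,
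$$\rho\big((x+y)/2\big)\le1-\|x-y\|_2^2/4.$$
These two facts give uniform convexity.

*Opial's condition.* Let $x_n\rightharpoonup x\ne0$. Changing the signs of the first $m$ coordinates, with $m$ arbitrarily large, shows that $\|x_n\|-\|x_n-2x\|\to0$. Uniform convexity then gives $\liminf\|x_n-x\|<\liminf\|x_n\|$. Opial's condition follows by translation.

*Two nearby sequences.* Put $(a,b)=(3/5,4/5)$ if $\theta=11/10$, and $(a,b)=(0,1)$ if $\theta=1$. Then $u_k=ae_0+be_k$ is a unit vector with $Ju_k=u_k$. The line $b'+a'/2=\theta$ crosses the Euclidean unit circle transversally at $(a,b)$. So for large $k$ there are $(a_k,b_k)\to(a,b)$ with
$$b_k+a_k/2=\theta+1/k,\qquad a_k^2+b_k^2=1-k^{-1-1/k}.$$
At $w_k=a_ke_0+b_ke_k$ exactly one term of the double sum is nonzero, and $\rho(w_k)=1$. Since $(1+1/k)k^{-1/k}\to1$, formula (6.1) gives
$$\|w_k-u_k\|\to0,\qquad Ju_k\rightharpoonup ae_0,\qquad Jw_k\rightharpoonup\frac{2a+1/2}{2+\theta}\,e_0.\tag{6.2}$$

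*The case $\theta=11/10$.* A unit vector $x$ with $|x(0)|<1/5$ satisfies $Jx=x$. Hence $X_{11/10}$ is centrally smooth by Proposition 2.2(b). The two weak limits in (6.2) are $\frac35e_0$ and $\frac{17}{31}e_0$, so the norm is not uniformly Gâteaux differentiable. Since $u_k$ and $w_k$ are unit vectors with the same weak limit, no duality mapping of this space, with any gauge, is weakly sequentially continuous. Nevertheless Theorem 4.3 applies, and (CFP) is automatic.

*The case $\theta=1$.* The vectors $w_k$ and the functionals $f_k=Ju_k$ satisfy (2.2) with $f=0$ and $g=e_0/6$. Hence $X_1$ is smooth but not centrally smooth.

*Example 6.2.* Put $p_i=1+1/i$, and equip $\ell_1$ with the norm whose unit ball is $\{x:\sum_i|x(i)|^{p_i}\le1\}$. This norm is equivalent to the usual one, since $t^{p_i}\ge t/2$ for $t\ge2^{-i}$. It is smooth, and on the unit sphere,
$$\langle e_i,Jx\rangle=\frac{p_i|x(i)|^{p_i-1}\operatorname{sgn}x(i)}{\sum_jp_j|x(j)|^{p_j}}.$$
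The denominator is Lipschitzian and at least $1$, so this function is uniformly continuous. Since the $e_i$ span a dense subspace, the norm is uniformly Gâteaux differentiable. Thus Theorem 4.4 applies in this nonreflexive space.

Domínguez Benavides, Japón, and Lin [23] show that variable Lebesgue spaces over $\sigma$-finite measures, with a bounded exponent everywhere greater than $1$, have the fixed point property. By their result, (CFP) is automatic here too.

*Example 6.3.* Let $C=[0,1]$, $\mathcal Fx=x-1$, $T_1=0$, and $T_n=I$ for $n\ge2$. Conditions (C2) and (C3) hold, and $\bigcap_nF[T_n]=\{0\}$. Yet $x_n\to1$ for every step sequence satisfying (C1). So the requirement $F[T]=\bigcap_nF[T_n]$ is needed in Theorem 1.2 and in Algorithm 4.1.

## 7. Concluding Remarks

(I) Each of Theorems 4.3 and 4.4 contains Theorem 1.2. Neither requires $\mathcal F$ to be Lipschitzian or strictly pseudocontractive, and the restriction $\lambda+\delta>1$ disappears.

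(II) The counterexamples in Theorem 4.5(a) use only nonexpansive mappings and $\mathcal Fx=x-h$. Central smoothness therefore remains necessary for the smaller class of operators considered in [8].

(III) Corollary 4.6 concerns pointwise convergent sequences of mappings. We do not claim that central smoothness is necessary when $T_n$ is independent of $n$. We also leave open the exact class of nonreflexive spaces under (C2) and (C3), and the exact class of spaces for nonexpansive $T_n$ without (C2).

## References

[1] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[2] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, pp. 957–961, 1967.

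[3] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Arch. Math.*, vol. 58, pp. 486–491, 1992.

[4] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *J. Math. Anal. Appl.*, vol. 75, pp. 287–292, 1980.

[5] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proc. Amer. Math. Soc.*, vol. 125, pp. 3641–3645, 1997.

[6] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Anal.*, vol. 67, pp. 2350–2360, 2007.

[7] L.-C. Ceng, Q. H. Ansari, and J.-C. Yao, "Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces," *Numer. Funct. Anal. Optim.*, vol. 29, pp. 987–1033, 2008.

[8] D. R. Sahu, N. C. Wong, and J. C. Yao, "A generalized hybrid steepest-descent method for variational inequalities in Banach spaces," *Fixed Point Theory Appl.*, Article ID 754702, 2011.

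[9] D. R. Sahu, S. M. Kang, and V. Sagar, "Approximation of common fixed points of a sequence of nearly nonexpansive mappings and solutions of variational inequality problems," *J. Appl. Math.*, Article ID 902437, 2012.

[10] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proc. Amer. Math. Soc.*, vol. 135, pp. 99–106, 2007.

[11] K. Aoyama and M. Toyoda, "Approximation of zeros of accretive operators in a Banach space," *Israel J. Math.*, vol. 220, pp. 803–816, 2017.

[12] S. Reich, "Approximating zeros of accretive operators," *Proc. Amer. Math. Soc.*, vol. 51, pp. 381–384, 1975.

[13] J. G. O'Hara, P. Pillay, and H.-K. Xu, "Iterative approaches to convex feasibility problems in Banach spaces," *Nonlinear Anal.*, vol. 64, pp. 2022–2042, 2006.

[14] H. Miyake and W. Takahashi, "Approximating zero points of accretive operators with compact domains in general Banach spaces," *Fixed Point Theory Appl.*, no. 1, 2005.

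[15] OpenAI, "Fixed points of nonexpansive maps in reflexive Banach spaces," preprint, September 2026, github.com/openai/math.

[16] K. S. Ha and J. S. Jung, "Strong convergence theorems for accretive operators in Banach spaces," *J. Math. Anal. Appl.*, vol. 147, pp. 330–339, 1990.

[17] R. E. Bruck Jr., "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Trans. Amer. Math. Soc.*, vol. 179, pp. 251–262, 1973.

[18] K. Deimling, "Zeros of accretive operators," *Manuscripta Math.*, vol. 13, pp. 365–374, 1974.

[19] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, pp. 324–353, 1974.

[20] H.-K. Xu, "Iterative algorithms for nonlinear operators," *J. London Math. Soc.*, vol. 66, pp. 240–256, 2002.

[21] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd edition, Springer, 2003.

[22] W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, 2000.

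[23] T. Domínguez Benavides, M. Japón, and P. K. Lin, "Projection schemes and the fixed point property in nonreflexive Banach spaces," arXiv:2610.10928, 2026.
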